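\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Cech}{\check{C}}
\newcommand{\tc}{\tilde c}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\define}[1]{\textbf{#1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Manifold reconstruction from growing ellipsoids:\\ sampling at the geometric mean of reach and curvature radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

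\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that \v Cech complexes of non-homogeneous ellipsoids can reconstruct a manifold from polynomially fewer points than \v Cech complexes of balls.
Let $M\subset\R^d$ be a smooth closed $m$-manifold with volume at most $V$, curvature radius at least $R$ and reach at least $\tau\le R$, and put $K=V/(\tau R)^{m/2}$.
Given $m,R,\tau$ and $O(K\log K)$ independent, nearly uniform points of $M$, each displaced by at most a small constant times $\tau$, we construct ellipsoids centered at these points whose union deformation retracts onto $M$ with high probability.
No tangent spaces are given, and the constants do not depend on $d$.
For $d\ge3m+1$ and $V/R^m$ above a constant, this is optimal: every procedure that outputs such a set needs $\Omega(K\log K)$ points, and counting the components of $M$ already needs $\Omega(K)$.
A union of balls may need $\Omega(V/\tau^m)$ members.
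For orientation matrices that are given, we prove that the reconstruction tolerates any distortion below $2$ and none above, and, for connected $M$, we certify coverage from the barcode.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we determine how many random points are needed to reconstruct a manifold whose sheets pass close to each other while bending slowly, and we show that growing ellipsoids attain this number.
A tightly wound roll is the example to keep in mind.
It has two length scales: the radius of curvature $R$, and the reach $\tau$, which is half the gap between consecutive layers.
A ball that does not bridge the gap has radius of order $\tau$.
A flat ellipsoid of thickness $\tau$ can follow a layer over a length of order $\sqrt{\tau R}$, provided that it is correctly oriented.

Our motivation is the work of Giunti, Hill and Ye \cite{GHY}.
They compute the minimal intersection radius (MIR) of non-homogeneous ellipsoids, which is the filtration value of a simplex in the ellipsoidal \v Cech complex, in order to study the coverage of manifolds in high ambient dimension.
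An MIR costs more than its Euclidean counterpart, so one wants to know what is gained.
Experiments suggest that ellipsoids help near bottlenecks \cite{BKSW,CKMRZ}.
However, the only reconstruction guarantee for unions of ellipsoids that we are aware of \cite{KL} improves the sampling density for balls by a constant factor.

We prove that the gain is polynomial in $R/\tau$.
Consider smooth closed $m$-manifolds in $\R^d$ with volume at most $V$, curvature radius at least $R$ and reach at least $\tau\le R$.
Assume that $m,R,\tau$ are known, that the points are drawn independently from a density that is uniform up to a known factor, and that the noise is at most a small constant times $\tau$.
Then on the order of
\begin{equation}\label{eq:K}
K\log\frac K\beta\quad\text{points},\qquad\text{where}\quad K\coloneqq\frac{V}{(\tau R)^{m/2}}\,,
\end{equation}
suffice to build an ellipsoidal \v Cech complex that is homotopy equivalent to the manifold with probability at least $1-\beta$ (Theorem~\ref{thm:main}).
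The constants depend only on $m$ and on the non-uniformity factor.
For $R=\tau$ this is the order of the bound of Niyogi, Smale and Weinberger \cite{NSW}.
For fixed $V$ and $R$ and small $\tau$ it is, up to a logarithm, the square root of that bound.

The proof has two parts.
We first assume, as in \cite{GHY}, that the orientation matrices are given.
For a sample of spacing a small multiple of $\sqrt{\tau R}$, it is enough that each ellipsoid lies between a tangent reference ellipsoid and its dilate by a fixed factor below $2$, and this threshold is sharp (Section~\ref{ssec:retraction}).
For such ellipsoids on a connected manifold, the barcode in degree $m$ certifies coverage, with no assumption on the spacing (Section~\ref{ssec:coverage}).
We then find the orientations from the points (Section~\ref{ssec:counting}).
The difficulty is that a ball reaching the next sample on the same sheet may meet an unbounded number of other sheets, so that almost all Euclidean neighbors of a point are misleading.
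We show that a thin slab which contains much of the manifold is nearly tangent, however many sheets cross it (Lemma~\ref{lem:slab}).

Section~\ref{sec:lower} contains the lower bounds, which hold for $d\ge 3m+1$ and $V/R^m$ above a constant.
No procedure can output a set that deformation retracts onto the manifold with fewer points than \eqref{eq:K}, up to a constant, and no procedure can count the components with $o(K)$ points.
We also show that balls cannot replace the ellipsoids, and that a dense sample cannot replace the random one.

\subsection{Related work}\label{ssec:related}

Reconstruction by balls goes back to \cite{NSW}, from which we borrow the idea of retracting along normal segments.
The sharp constants are given in \cite{Attali}.
For the class of manifolds defined by volume and reach alone, the sample size of \cite{NSW} is optimal \cite{BRSSW,BRSW}.
Curvature radius and separation of sheets already appear as distinct parameters in the analysis of Isomap \cite{BSLT}, where the sample has to be finer than both.

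Tangent ellipsoids were proposed in \cite{BKSW}.
Kali\v snik and Le\v snik \cite{KL} prove that their union deformation retracts onto the manifold when the tangent spaces are known exactly and the spacing is below a constant times $\tau$.
When $R$ and $\tau$ are comparable, their constants are much better than ours.
In \cite{CKMRZ}, the orientations come from principal components of nearest neighbors, and the main theorem concerns stability.
Certifying coverage by a persistent class of top degree is an idea of de Silva and Ghrist \cite{dSG}.

Slabs whose thickness is the square of their width are standard in estimation for the Hausdorff distance at fixed reach \cite{GPVW,AL}.
The two works closest to ours use such second-order flatness to separate nearby sheets.
Arias-Castro, Chen and Lerman \cite{ACL} cluster points from finitely many surfaces, each of controlled reach, whose separation is about the square of the sample spacing.
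Aamari and Berenfeld \cite{AB} estimate immersed manifolds, with no assumption on the reach, by counting points in slabs spanned by sample points.
Our selection rule is a variant of theirs.
These works anticipate the exponent $m/2$ when the number of sheets, or the ratio $V/R^m$, is held fixed.
Our bound is linear in $V$ up to the logarithm, with no restriction on the number of nearby sheets, and it yields the homotopy type from a \v Cech complex on the noisy points themselves.

Our first lower bound is a coupon collector argument in the manner of \cite{BRSW,KZ}.
The second one hides the monodromy of a double cover, and uses percolation in the way known from group synchronization \cite{AMMSS}.

\section{Reconstruction with ellipsoids}\label{sec:upper}

Throughout, $m\ge1$, and $c,C$ and their indexed versions are positive constants that depend only on $m$.
For a linear subspace $T\subset\R^d$, we write $P_T$ for the orthogonal projection onto $T$, and $P_T^\perp=I-P_T$.
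For subspaces of equal dimension, $\angle(T,T')\coloneqq\norm{P_T-P_{T'}}$ is the largest distance from a unit vector of $T$ to $T'$.
Appendix~\ref{app:notation} lists the main symbols.

\begin{definition}
For a \define{center} $\tc\in\R^d$ and a symmetric positive definite \define{orientation matrix} $A$, put $\norm{v}_A=\sqrt{v^\top Av}$ and $E_r(\tc,A)=\{x:\norm{x-\tc}_A\le r\}$.
Given $n$ such \define{growing ellipsoids}, $U_r$ denotes their union at radius $r$.
The \define{ellipsoidal \v Cech complex} $\Cech_r$ consists of the subfamilies with a common point at radius $r$, that is, with MIR at most $r$.
\end{definition}

By the nerve theorem for finite closed convex covers \cite{BKRR}, $\Cech_r$ is homotopy equivalent to $U_r$, compatibly with the inclusions for increasing $r$.

\begin{definition}
Let $0<\tau\le R$ and $V\ge R^m$.
The class $\cM=\cM_{m,d}(V,R,\tau)$ consists of the smooth compact $m$-dimensional submanifolds $M\subset\R^d$ without boundary, not necessarily connected, such that
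\begin{enumerate}
\item $\vol(M)\le V$;
\item every geodesic of $M$ has curvature at most $1/R$ as a curve in $\R^d$;
\item $M$ has \define{reach} at least $\tau$: every $x$ with $\dist(x,M)<\tau$ has a unique nearest point $\pi(x)\in M$.
\end{enumerate}
A set $U\subset\R^d$ \define{reconstructs} $M$ if $M\subset U$ and the inclusion is a homotopy equivalence.
\end{definition}

With this terminology, our question is the following.
\begin{itemize}
\item[\textbf{Q:}] How many random points of an unknown $M\in\cM$ are needed to find a set that reconstructs $M$, and can this set be a union of ellipsoids centered at the points?
\end{itemize}

The problem is invariant under scaling, so we take $R=1$ in the proofs unless stated otherwise.
We write $d_M$ for the geodesic distance, $B_M(p,\rho)$ for closed geodesic balls, $T_p$ for the tangent space at $p$, and $P_p=P_{T_p}$.
We first recall some classical facts.

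\begin{lemma}\label{lem:classical}
Let $M\in\cM$ with $R=1$, and let $p,q\in M$.
\begin{enumerate}
\item[(a)] $|\exp_p v-p-v|\le|v|^2/2$ for all $v\in T_p$, and $\angle(T_p,T_q)\le d_M(p,q)$.
\item[(b)] On the open unit ball of $T_p$, the map $\exp_p$ is injective and its differential has singular values in $[\frac12,2]$.
In particular, $c\rho^m\le\vol B_M(p,\rho)\le C\rho^m$ for $\rho\le1$.
\item[(c)] If $|p-q|\le\tau/2$, then $d_M(p,q)\le2|p-q|$.
\item[(d)] The map $\pi$ is continuous on $\{x:\dist(x,M)<\tau\}$, and $x-\pi(x)\perp T_{\pi(x)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The second fundamental form has norm at most $1$.
Hence a parallel unit field along a unit speed geodesic has ambient derivative of norm at most $1$, which gives (a).
By (a), geodesic loops have length at least $2$, and by the Gauss equation the sectional curvatures lie in $[-2,1]$.
Klingenberg's lemma and the Rauch comparison theorem \cite{Petersen} give (b).
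Part (c) follows from \cite[Proposition 6.3]{NSW}, and (d) is in \cite[Theorem 4.8]{Federer}.
\end{proof}

\subsection{Reconstruction as a normal projection}\label{ssec:retraction}

Fix a \define{width} $w$ and a \define{thickness} $h$ with $0<h\le w$.
For an $m$-dimensional subspace $T$, define the reference norm
\[
|v|_T\coloneqq|D_Tv|,\qquad D_T\coloneqq\frac1wP_T+\frac1hP_T^\perp,
\]
and abbreviate $|v|_p=|v|_{T_p}$.
We have $|v|/w\le|v|_T\le|v|/h$.
Since $D_T-D_{T'}=(\frac1w-\frac1h)(P_T-P_{T'})$,
\begin{equation}\label{eq:norms}
\bigl|\,|v|_T-|v|_{T'}\bigr|\le\frac wh\,\angle(T,T')\,|v|_{T'}\,.
\end{equation}

\begin{definition}
Let $L\ge1$.
A growing ellipsoid $E_r(\tc,A)$ is \define{$L$-adapted} at $p\in M$ if $|v|_p/L\le\norm v_A\le|v|_p$ for all $v\in\R^d$.
Its \define{offset} is $|\tc-p|$.
\end{definition}

For $1\le L<2$, we put $\delta=(2-L)/300$ and impose
\begin{equation}\label{eq:scales}
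h\le w,\qquad h\le\delta\tau,\qquad w^2\le\delta hR\,.
\end{equation}
The largest admissible choice is $h=\delta\tau$ and $w=\delta\sqrt{\tau R}$.
The choice $w=h\le\delta\tau$ is also admissible, and it covers ellipsoids of arbitrary orientation with all semi-axes in $[h,Lh]$.

Note that $E_r(\tc,A)=E_1(\tc,A/r^2)$, and that replacing $(A,w,h)$ by $(A/r^2,rw,rh)$ with $r\le1$ preserves both adaptedness and \eqref{eq:scales}.
Statements about radius $1$ therefore transfer to smaller radii.
We refer to this as \define{rescaling}.

\begin{lemma}\label{lem:local}
Assume \eqref{eq:scales}.
Let $E_r(\tc,A)$ be $L$-adapted at $p$ with offset at most $\delta h$, and let $x\in E_1(\tc,A)$.
Then $\dist(x,M)<\tau$, and $q=\pi(x)$ satisfies
\begin{enumerate}
\item[(a)] $d_M(p,q)\le14w$ and $|P_q^\perp(q-\tc)|\le99\delta h$;
\item[(b)] $|v|_q/b\le\norm v_A\le|v|_q/a$ for all $v$, where $a=1/(1+14\delta)$ and $b=L+30\delta$;
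\item[(c)] $\norm{q-\tc}_A<2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|x-p|_p\le L+\delta\le2$.
Thus $v=P_p(x-p)$ has $|v|\le2w$, and Lemma~\ref{lem:classical}(a) gives $|x-\exp_pv|\le2h+2w^2\le3h<\tau$.
It follows that $|q-\exp_pv|\le6h\le\tau/2$, and by Lemma~\ref{lem:classical}(c), $d_M(p,q)\le2w+12h\le14w$.
Therefore $|P_q^\perp(q-p)|\le98w^2\le98\delta h$, which proves (a).

By \eqref{eq:norms} and \eqref{eq:scales}, $|v|_p$ lies between $(1-14\delta)|v|_q$ and $(1+14\delta)|v|_q$ for all $v$.
Since $\delta\le1/300$, we have $L/(1-14\delta)\le L(1+15\delta)\le b$, which proves (b).

Finally, $P_q(q-\tc)=P_q(x-\tc)$.
Hence $|q-\tc|_q\le|x-\tc|_q+99\delta\le L+129\delta\le 2$, and $\norm{q-\tc}_A\le L+157\delta<2$.
\end{proof}

A tilted ellipsoid overhangs the manifold: a normal line can enter it at a positive height.
The next lemma bounds this height.

\begin{lemma}\label{lem:overhang}
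Let $B$ be a self-adjoint operator on a Euclidean space, with eigenvalues in $[1/b,1/a]$, where $0<a\le b$.
If $|\nu|=1$, $|Bz|\le1$ and $\langle Bz,B\nu\rangle\le0$, then $\langle z,\nu\rangle\le b-a$.
\end{lemma}

\begin{proof}
The eigenvalues of $B^{-1}-abB$ have the form $s-ab/s$ with $s\in[a,b]$, so they lie in $[a-b,b-a]$.
Hence $\langle z,\nu\rangle\le\langle z,\nu\rangle-ab\langle Bz,B\nu\rangle=\langle(B^{-1}-abB)Bz,\nu\rangle\le b-a$.
\end{proof}

\begin{theorem}\label{thm:retraction}
Let $M\in\cM$, $1\le L<2$, $\delta=(2-L)/300$ and $0<r\le1$, and assume \eqref{eq:scales}.
For $i=1,\dots,n$, let $E_r(\tc_i,A_i)$ be $L$-adapted at $p_i\in M$ with offset at most $\delta rh$.
If every point of $M$ is within geodesic distance $\delta rw$ of some $p_i$, then $U_r$ contains $M$ and deformation retracts onto it.
\end{theorem}

\begin{proof}
By rescaling, we may take $r=1$.
Let $q\in M$, let $\nu\perp T_q$ with $|\nu|_q=1$, and put $x_t=q+t\nu$.
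Choose $j$ with $d_M(q,p_j)\le\delta w$.
Then $|q-p_j|_{p_j}\le2\delta$ by Lemma~\ref{lem:classical}(a), and $|\nu|_{p_j}\le1+\delta$ by \eqref{eq:norms}.
So $\norm{x_t-\tc_j}_{A_j}\le3\delta+t(1+\delta)$ for $t\ge0$, and
\begin{equation}\label{eq:core}
x_t\in U_1\qquad\text{for }0\le t\le1-4\delta\,.
\end{equation}
In particular, $M\subset U_1$.

Now let $x\in E_1(\tc_i,A_i)\setminus M$.
With $q=\pi(x)$, we can write $x=x_{t_1}$ for some $\nu$ as above and some $t_1>0$.
Let $t_0\le t_1$ be the smallest real $t$ with $x_t\in E_1(\tc_i,A_i)$.
The function $t\mapsto\norm{x_t-\tc_i}_{A_i}^2$ has non-positive derivative at $t_0$.
We apply Lemma~\ref{lem:overhang} with the inner product of $|\cdot|_q$, with $z=x_{t_0}-\tc_i$, and with the positive operator $B$ such that $\norm v_{A_i}=|Bv|_q$.
By Lemma~\ref{lem:local}(a) and (b),
\[
t_0-99\delta\le\langle z,\nu\rangle_q\le b-a\le L-1+44\delta\,.
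\]
As $L=2-300\delta$, this gives $t_0\le1-157\delta$.
The points $x_t$ with $t_0\le t\le t_1$ lie in $E_1(\tc_i,A_i)$.
Together with \eqref{eq:core}, this shows that the whole segment from $x$ to $\pi(x)$ lies in $U_1$.
Hence $(x,s)\mapsto(1-s)x+s\pi(x)$ is a deformation retraction of $U_1$ onto $M$.
\end{proof}

Above distortion $2$, the conclusion can fail however dense the sample is and however small the ellipsoids are compared with the reach.

\begin{proposition}\label{prop:two}
For all $L>2$ and $\delta>0$, there are a closed curve $M\subset\R^2$ and $L$-adapted ellipses with zero offsets that satisfy \eqref{eq:scales} and the density hypothesis of Theorem~\ref{thm:retraction} for $r=1$, but such that $U_1$ does not reconstruct $M$.
\end{proposition}

\begin{proof}
Here we normalize $w=h=1$.
Let $M$ be a smooth closed convex curve in the closed lower half-plane that contains the segment between $(\pm\sqrt L,0)$.
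We take it so large that $R=\tau\ge1/\delta$ is allowed and that it encloses a point $o$ with $\dist(o,M)>L$.
Place unit discs at a finite $\delta$-dense subset of $M$.
Add the ellipse with center $(-\sqrt L,0)$ and
\[
A^{-1}=\begin{bmatrix}L&\sqrt L\,(L-1)\\ \sqrt L\,(L-1)&L^2-L+1\end{bmatrix},
\]
and its mirror image in the vertical axis.
The eigenvalues of $A^{-1}$ are $1$ and $L^2$, so both ellipses are $L$-adapted.
Each meets the vertical axis only at $(0,L-1)$.

The boundary of the triangle with vertices $(\pm\sqrt L,0)$ and $(0,L-1)$ is a loop in $U_1$.
It winds around $(0,L/2)$, which is not in $U_1$ because $1<L/2<L-1$.
So it is not contractible in $U_1$.
It does not wind around $o\notin U_1$, so it is not homotopic in $U_1$ to a non-zero multiple of $M$ either.
\end{proof}

\subsection{Coverage as a persistence problem}\label{ssec:coverage}

The density hypothesis of Theorem~\ref{thm:retraction} refers to the unknown manifold.
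It can be verified from the MIRs alone, which gives a coverage test of the kind envisaged in \cite{GHY}.
Homology has coefficients in $\Z/2$.

\begin{theorem}\label{thm:coverage}
Let $M\in\cM$ be connected, let $1\le L<2$, $\delta=(2-L)/300$ and $0<r\le\frac12$, and assume \eqref{eq:scales}.
Consider any finite family of $L$-adapted ellipsoids with offsets at most $\delta rh$, and let $\iota\colon H_m(\Cech_r)\to H_m(\Cech_{2r})$ be induced by the inclusion.
Then
\[
M\subset U_r\ \Longrightarrow\ \iota\neq0\ \Longrightarrow\ M\subset U_{2r}\,.
\]
If $\iota\ne0$ and $r\le\delta/28$, then $\Cech_1$ is homotopy equivalent to $M$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local} and rescaling, $\pi$ is defined on $U_{2r}$.
If $M\subset U_r$, then the identity of $M$ factors as $M\to U_r\to U_{2r}\to M$, and $H_m(M)\ne0$ gives $\iota\neq0$.

Let $O$ be the intersection of $M$ with the interior of $U_{2r}$.
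By Lemma~\ref{lem:local}(c), $\pi$ maps each ellipsoid of radius $r$ into the interior of the same ellipsoid of radius $2r$.
By convexity, the inclusion $U_r\to U_{2r}$ is homotopic to $\pi$, which factors through $O$.
If $M\not\subset U_{2r}$, then $O$ is a proper open subset of a connected $m$-manifold.
In that case $H_m(O)=0$ and $\iota=0$.

Finally, if $M\subset U_{2r}$, Lemma~\ref{lem:local}(a) with $x\in M$ shows that every point of $M$ is within geodesic distance $28rw$ of some $p_i$.
For $28r\le\delta$, Theorem~\ref{thm:retraction} applies at radius $1$.
\end{proof}

\subsection{Orientation as a counting problem}\label{ssec:counting}

We now construct the orientation matrices from the points.
For a point $p$ and an $m$-dimensional subspace $T$, define the \define{slab}
\[
S(p,T;u,s)\coloneqq\{x\in\R^d:\ |x-p|\le u,\ |P_T^\perp(x-p)|\le s\}\,.
\]
A wrongly oriented slab can be crossed by very many sheets.
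However, each of them has much more volume in a thicker slab, and the reach limits the total volume there.
This is the idea of the following lemma, in which neither $d$ nor $V$ appears.

\begin{lemma}\label{lem:slab}
There is a constant $C_1$ with the following property.
Let $M\in\cM$ with $R=1$, let $p\in M$, and let $T$ be an $m$-dimensional subspace.
Let $0<u\le\frac15$ and $u^2\le s\le\kappa\le\min\{u,\tau/20\}$.
Then
\[
\vol\bigl(M\cap S(p,T;u,s)\bigr)>C_1\,\frac s\kappa\,u^m\quad\Longrightarrow\quad\angle(T,T_p)\le\frac{8\kappa}u\,.
\]
\end{lemma}

\begin{proof}
Write $S=S(p,T;u,s)$, $S^+=S(p,T;2u,3\kappa)$ and $\alpha(x)=\angle(T,T_x)$.
The thick slab $S^+$ is covered by $C(u/\kappa)^m$ Euclidean balls of radius $4\kappa$, centered at a $\kappa$-net of a disc in $p+T$.
Since $8\kappa\le\tau/2$, each of them meets $M$ in a set of geodesic diameter at most $16\kappa\le1$.
By Lemma~\ref{lem:classical}(b),
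\begin{equation}\label{eq:thick}
\vol(M\cap S^+)\le Cu^m.
\end{equation}

Suppose first that $\alpha(x)\ge\kappa/u$ for every $x\in M\cap S$.
For such $x$, put $\rho(x)=\kappa/\alpha(x)\le u$.
The restriction of $P_T^\perp$ to $T_x$ has norm $\alpha(x)$.
If $y=\exp_xv$ with $|v|\le\rho(x)$, then $|y-p|\le2u$ and $|P_T^\perp(y-p)|\le s+\kappa+u^2/2\le3\kappa$.
Thus
\begin{equation}\label{eq:inside}
B_M(x,\rho(x))\subset S^+.
\end{equation}
If instead $|v|\le5\rho(x)$ and $\exp_xv\in S$, then $|P_T^\perp v|\le2s+25u^2/2\le15s$.
So the component of $v$ along a top singular direction of $P_T^\perp|_{T_x}$ is at most $15s/\alpha(x)=15\rho(x)s/\kappa$ in absolute value.
By Lemma~\ref{lem:classical}(b),
\begin{equation}\label{eq:fraction}
\vol\bigl(B_M(x,5\rho(x))\cap S\bigr)\le C\,\frac s\kappa\,\vol B_M(x,\rho(x))\,.
\end{equation}
The Vitali covering lemma gives disjoint balls $B_M(x_k,\rho(x_k))$, with $x_k\in M\cap S$, whose fivefold enlargements cover $M\cap S$.
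Summing \eqref{eq:fraction} over $k$ and using \eqref{eq:inside} and \eqref{eq:thick}, we obtain $\vol(M\cap S)\le C_1(s/\kappa)u^m$ for a suitable $C_1$.

Hence, if the volume exceeds this bound, some $x\in M\cap S$ has $\alpha(x)<\kappa/u$.
We show that $p$ lies on the sheet of $x$.
We have $|P_x^\perp(p-x)|\le s+\alpha(x)u\le2\kappa$.
The point $y=\exp_x(P_x(p-x))$ therefore satisfies $|y-p|\le2\kappa+u^2/2\le3\kappa\le\tau/2$.
By Lemma~\ref{lem:classical}(c), $d_M(x,p)\le u+6\kappa\le7u$.
We conclude that $\angle(T,T_p)\le\kappa/u+7u\le8\kappa/u$.
\end{proof}

We call a probability density $f$ on $M$ \define{$\Lambda$-uniform} if $\sup f\le\Lambda\inf f$.
Let $X_1,\dots,X_n$ be independent points with such a density.
For a small $\eta=\eta(m,\Lambda)\le1/(1900\sqrt m)$, to be fixed in \eqref{eq:eta}, put
\[
w=\eta\sqrt{\tau R},\qquad h=\eta\tau,\qquad\text{so that}\qquad w^2/R=\eta h=\eta^2\tau\,.
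\]
We observe points $\tc_i$ with $|\tc_i-X_i|\le\eta^2\tau$.
The displacements may depend on the whole sample in any way.

\begin{definition}\label{def:rule}
A \define{frame} at $i$ is a tuple $(j_1,\dots,j_m)$ such that the $d\times m$ matrix with columns $\tc_{j_k}-\tc_i$ has all $m$ singular values in $[w/4,w]$.
Its \define{plane} $T$ is the range of this matrix.
Its \define{score} is the number of indices $j$ with $\tc_j\in S(\tc_i,T;w,9\sqrt m\,w^2/R)$.
Let $\widehat T_i$ be the plane of a frame at $i$ of largest score, or any $m$-dimensional subspace if there is no frame, and set
\[
A_i\coloneqq\frac{25}{36}\Bigl(\frac1{w^2}P_{\widehat T_i}+\frac1{h^2}P_{\widehat T_i}^\perp\Bigr).
\]
\end{definition}

All the randomness is handled by the next lemma, which involves only the noise-free points.

\begin{lemma}\label{lem:counts}
Let $R=1$ and $0<\beta\le\frac14$, and put $\varepsilon=w/(1200\sqrt m)$ and $N=nw^m/\vol(M)$.
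There are constants $c_2,C_2$ such that, if $N\ge C_2\Lambda\log(n/\beta)$, the following hold together with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] Every geodesic ball of radius $\varepsilon$ contains at least $2c_2N/\Lambda$ of the $X_j$.
\item[(b)] Whenever $X_{j_1}-X_i,\dots,X_{j_m}-X_i$ span an $m$-dimensional subspace $T'$, the slab $S=S(X_i,T';2w,19\sqrt m\,w^2)$ contains at most $c_2N/\Lambda+2\Lambda N\vol(M\cap S)/w^m$ of the $X_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density lies between $1/(\Lambda\vol(M))$ and $\Lambda/\vol(M)$.
A maximal $(\varepsilon/2)$-separated subset of $(M,d_M)$ has at most $C\vol(M)/w^m\le Cn$ points.
Every ball of radius $\varepsilon$ contains the ball of radius $\varepsilon/2$ around one of them.
For a suitable $c_2$, each of these smaller balls has expected count at least $4c_2N/\Lambda$.
By the Chernoff bound, (a) fails with probability at most $Cn\exp(-c_2N/(2\Lambda))$, which is at most $\beta/2$ for large $C_2$.

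For (b), fix the $m+1$ indices and condition on the corresponding points.
The number $Z$ of other points in $S$ is binomial, with mean $\mu\le\Lambda N\vol(M\cap S)/w^m$.
Since $\mathbb E\,e^Z\le e^{2\mu}$, we have $\mathbb P(Z\ge2\mu+t)\le e^{-t}$.
Take $t=\log(2n^{m+1}/\beta)$ and sum over the at most $n^{m+1}$ tuples.
For large $C_2$ we have $m+1+t\le c_2N/\Lambda$, so (b) also fails with probability at most $\beta/2$.
\end{proof}

We now fix $\eta\le1/(1900\sqrt m)$ so that
\begin{equation}\label{eq:eta}
1900\sqrt m\;2^mC_1\,\eta<\frac{c_2}{2\Lambda^2}\,.
\end{equation}

\begin{proposition}\label{prop:tangent}
Let $R=1$.
If (a) and (b) of Lemma~\ref{lem:counts} hold, then $\angle(\widehat T_i,T_{X_i})\le h/(5w)$ for every $i$.
\end{proposition}

\begin{proof}
We use the following observation twice.
If a $d\times m$ matrix $G$ has singular values at least $w/4$, and $\norm{G-G'}\le e<w/4$, then $G'$ has rank $m$ and the angle between the two ranges is at most $4e/w$.
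Indeed, a unit vector $Gz$ has $|z|\le4/w$, so it is within $4e/w$ of $G'z$.
Recall also that $w\le\eta$ and that the displacements are at most $w^2$.

We first exhibit a frame with a large score.
If $X_j=\exp_{X_i}v$ with $|v|\le w$, then
\begin{equation}\label{eq:linear}
|\tc_j-\tc_i-v|\le3w^2.
\end{equation}
Let $e_1,\dots,e_m$ be an orthonormal basis of $T_{X_i}$.
By (a), there is a point $X_{j_k}$ within geodesic distance $\varepsilon$ of $\exp_{X_i}(we_k/2)$.
By Lemma~\ref{lem:classical}(b), $X_{j_k}=\exp_{X_i}v_k$ with $|v_k-we_k/2|\le2\varepsilon\le w/(8\sqrt m)$.
The matrix with columns $v_k$ thus has singular values in $[3w/8,5w/8]$.
By \eqref{eq:linear}, the matrix with columns $\tc_{j_k}-\tc_i$ differs from it by at most $3\sqrt m\,w^2\le w/8$ in norm.
So $(j_1,\dots,j_m)$ is a frame, and its plane $T$ has $\angle(T,T_{X_i})\le12\sqrt m\,w$.
For $X_j\in B_M(X_i,w/2)$, \eqref{eq:linear} gives
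\[
|\tc_j-\tc_i|\le w\qquad\text{and}\qquad|P_T^\perp(\tc_j-\tc_i)|\le6\sqrt m\,w^2+3w^2\le9\sqrt m\,w^2.
\]
By (a), the score of this frame is at least $2c_2N/\Lambda$.

Now let $(j_1,\dots,j_m)$ be the selected frame, whose score is at least as large.
By the observation, the vectors $X_{j_k}-X_i$ span an $m$-dimensional subspace $T'$ with $\angle(\widehat T_i,T')\le8\sqrt m\,w$.
If $j$ contributes to the score, then $|X_j-X_i|\le2w$ and
\[
|P_{T'}^\perp(X_j-X_i)|\le9\sqrt m\,w^2+8\sqrt m\,w^2+2w^2\le19\sqrt m\,w^2.
\]
The slab $S$ of (b) therefore contains at least $2c_2N/\Lambda$ points, and (b) gives $\vol(M\cap S)\ge c_2w^m/(2\Lambda^2)$.

We apply Lemma~\ref{lem:slab} with $u=2w$, $s=19\sqrt m\,w^2$ and $\kappa=h/100$.
Here $s/\kappa=1900\sqrt m\,\eta\le1$, so the conditions on $u,s,\kappa$ hold, and the volume condition follows from \eqref{eq:eta}.
We obtain $\angle(T',T_{X_i})\le h/(25w)$.
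Since $w=\eta h/w$,
\[
\angle(\widehat T_i,T_{X_i})\le\Bigl(\frac1{25}+8\sqrt m\,\eta\Bigr)\frac hw\le\frac h{5w}\,.\qedhere
\]
\end{proof}

Putting these results together gives the upper bound for \textbf{Q}.

\begin{theorem}\label{thm:main}
For all $m\ge1$ and $\Lambda\ge1$ there are $\eta,\Gamma>0$, depending only on $m$ and $\Lambda$, such that the following holds in every ambient dimension $d$.
Let $M\in\cM_{m,d}(V,R,\tau)$, $K=V/(\tau R)^{m/2}$ and $0<\beta\le\frac14$.
Let $X_1,\dots,X_n$ be independent points with a $\Lambda$-uniform density on $M$, where
\[
n\ge\Gamma K\log(K/\beta)\,.
\]
Then, with probability at least $1-\beta$, for all centers $\tc_i$ with $|\tc_i-X_i|\le\eta^2\tau$ and all $r\in[\frac12,1]$, the union of the ellipsoids $E_r(\tc_i,A_i)$ of Definition~\ref{def:rule} contains $M$ and deformation retracts onto it.
In particular, $\Cech_r$ is homotopy equivalent to $M$.
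\end{theorem}

\begin{proof}
We have $N\ge\eta^mn/K$, $K\ge1$ and $\log(K/\beta)\ge1$.
The function $n/\log(n/\beta)$ is increasing for $n\ge1$, and at $n=\Gamma K\log(K/\beta)$ it is at least $\Gamma K/(2+\log\Gamma)$.
Hence Lemma~\ref{lem:counts} applies when $\Gamma$ is large.
Assume that its two conclusions hold.

By Proposition~\ref{prop:tangent} and \eqref{eq:norms}, $\frac45|v|_{X_i}\le|v|_{\widehat T_i}\le\frac65|v|_{X_i}$.
Since $\norm v_{A_i}=\frac56|v|_{\widehat T_i}$, the $i$-th ellipsoid is $\frac32$-adapted at $X_i$.
For $L=\frac32$ we have $\delta=1/600\ge2\eta$.
So \eqref{eq:scales} holds, and the offsets are at most $\eta h\le\delta rh$.
By Lemma~\ref{lem:counts}(a), every point of $M$ is within geodesic distance $\varepsilon\le\delta rw$ of some $X_i$.
Theorem~\ref{thm:retraction} completes the proof.
\end{proof}

The construction is also compatible with a high ambient dimension.
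For fixed $m$, trying all frames finds the planes $\widehat T_i$ with $O(n^{m+2}d)$ arithmetic operations.
Given $k$ of the ellipsoids, let $W$ be the smallest affine subspace that contains their planes $\tc_i+\widehat T_i$.
Orthogonal projection onto $W$ does not increase any of the $k$ distances $\norm{x-\tc_i}_{A_i}$.
Their MIR can therefore be computed by the methods of \cite{GHY} inside $W$, whose dimension is less than $k(m+1)$.
The homology of $M$ only requires $k\le m+2$.

\section{Lower bounds}\label{sec:lower}

\subsection{Arbitrary procedures}\label{ssec:arbitrary}

A \define{procedure} is any measurable, possibly randomized, function of the sample.
It may depend on $m,d,V,R,\tau$, and its running time is not restricted.

\begin{theorem}\label{thm:lower}
There are $c,C>0$, depending only on $m$, such that the following holds for $d\ge3m+1$, $0<\tau\le R$ and $V\ge CR^m$.
Consider a procedure that receives $n$ independent, uniform, noise-free points of $M\in\cM_{m,d}(V,R,\tau)$.
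\begin{enumerate}
\item If, for every $M$, it outputs a set that reconstructs $M$ with probability at least $1-\beta$, where $0<\beta\le\frac14$, then $n\ge cK\log(K/\beta)$.
\item If, for every $M$, it outputs the number of components of $M$ with probability at least $\frac34$, then $n\ge cK$.
\end{enumerate}
\end{theorem}

Both parts use two-sheeted manifolds over a flat torus, which we now construct.
Replacing $R$ by $4R$ shrinks the class and changes $K$ by a constant factor.
We may therefore assume $R=1$ and $\tau\le\frac14$.

Let $\ell=C_3\sqrt\tau$ for a large constant $C_3$, and let $k$ be the largest integer with $2^{m+1}(k\ell)^m\le V$.
If $V$ exceeds a large constant, then $k\ge16$, $k\ell\ge4\pi$ and $k^m\ge cK$.
Let $\mathbb T=\R^m/k\ell\Z^m$, and let $\Phi\colon\mathbb T\to\R^{2m}$ be its isometric embedding as a product of circles of radius $k\ell/(2\pi)\ge2$.

For $j=0,\dots,m$, the \define{cubes of color $j$} are the open cubes $\ell\bigl(z+\frac j{m+1}\mathbf 1+(0,1)^m\bigr)$ with $z\in\Z^m$.
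Fix a smooth $1$-periodic function $\chi\colon\R\to[0,1]$ that vanishes near $\Z$ and equals $1$ at distance at least $1/(2m+2)$ from $\Z$.
Put
\[
\psi_j(x)=\prod_{l=1}^m\chi\Bigl(\frac{x_l}\ell-\frac j{m+1}\Bigr).
\]
Each coordinate of $x$ gives a factor different from $1$ for at most one color.
So, for every $x$, some $\psi_j(x)$ equals $1$.

Let $g$ assign a sign to every cube.
Define $F_g=(F_g^0,\dots,F_g^m)$ by $F_g^j=g(Q)\psi_j$ on each cube $Q$ of color $j$, and $F_g^j=0$ elsewhere.
Then $F_g$ is smooth and $|F_g|\ge1$.
We call $g$ \define{periodic} if it is invariant under $k\ell\Z^m$.
We call it \define{twisted} if translation by $k\ell$ reverses all signs in the first coordinate direction and preserves them in the others.
Define
\begin{align*}
M'_g&=\bigl\{\bigl(\Phi(x),\,2\tau(F_g^0(x)\pm1)\bigr):x\in\R^m\bigr\}\subset\R^{2m+1}&&\text{for periodic }g,\\
M''_g&=\bigl\{\bigl(\Phi(x),\,\pm2\tau F_g(x)\bigr):x\in\R^m\bigr\}\subset\R^{3m+1}&&\text{for periodic or twisted }g.
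\end{align*}
The manifold $M'_g$ has two components.
The manifold $M''_g$ has two components if $g$ is periodic, and one if $g$ is twisted.

\begin{lemma}\label{lem:models}
If $C_3$ is large, all these manifolds belong to $\cM$.
In each of the two families, a uniform point is obtained by drawing a base point in $\mathbb T$ and choosing one of the two points above it with a fair coin.
The law of the base point does not depend on $g$, and it gives mass $k^{-m}$ to every cube.
\end{lemma}

\begin{proof}
Locally, the manifold consists of two graphs $x\mapsto(\Phi(x),G_\pm(x))$ with $|G_+-G_-|\ge4\tau$.
For large $C_3$, we have $\norm{DG_\pm}\le C\tau/\ell\le\frac1{10}$ and $\norm{D^2G_\pm}\le C\tau/\ell^2\le\frac12$.
These parametrizations do not shorten tangent vectors, and their second derivatives have norm at most $1$.
Hence geodesics have curvature at most $1$.
The volume is at most $2^{m+1}(k\ell)^m\le V$.

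By Federer's criterion \cite[Theorem 4.18]{Federer}, the reach is at least $\tau$ if $|P_p^\perp(q-p)|\le|q-p|^2/(2\tau)$ for all points $p,q$ of the manifold.
This is trivial for $|q-p|\ge2\tau$.
Otherwise, the base points are joined by a segment of length less than $\pi\tau$ in $\mathbb T$.
Over this segment, the two graphs are at distance at least $4\tau-\pi\tau/10>2\tau$ from each other.
So $p$ and $q$ lie on the same graph, and their geodesic distance $\rho$ is at most $1.1\,\pi\tau\le1$.
The Taylor bound of Lemma~\ref{lem:classical}(a), which only uses the curvature, gives $|q-p|\ge\rho/2$ and
\[
|P_p^\perp(q-p)|\le\rho^2/2\le2|q-p|^2\le|q-p|^2/(2\tau)\,.
\]

Finally, the metric induced on either graph is $dx^2+4\tau^2d\psi_0^2$ in the first family and $dx^2+4\tau^2\sum_jd\psi_j^2$ in the second.
It is independent of $g$ and invariant under $\ell\Z^m$, which proves the remaining claims.
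\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We draw a periodic or a twisted $g$ at random by giving independent fair signs to one cube from each orbit of $k\ell\Z^m$.
In both cases, cubes from distinct orbits have independent fair signs.
By Lemma~\ref{lem:models}, the base points $x_1,\dots,x_n$ of the sample are independent of $g$.

\emph{Part 1.}
We use $M'_g$.
Let $Z$ be the number of cubes of color $0$ in $\mathbb T$ that contain no base point, and let $\mu=\mathbb EZ=k^m(1-k^{-m})^n$.
Since $1-2k^{-m}\le(1-k^{-m})^2$, we have $\mathbb EZ^2\le\mu+\mu^2$.
The Cauchy--Schwarz inequality gives $\mathbb P(Z>0)\ge\mu/(1+\mu)$.

Condition on base points with $Z>0$, and fix an empty cube $Q$.
Let $g'$ be obtained from $g$ by reversing the sign of $Q$.
This operation preserves the law of $g$ and does not change the sample.
The manifolds $M'_g$ and $M'_{g'}$ agree outside $Q$.
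Over the center of $Q$, the lower sheet of one meets the upper sheet of the other, at height $0$.
Their union is thus path connected, and no set reconstructs both.
So the conditional probability of failure is at least $\frac12$.

It follows that $\mu/(1+\mu)\le2\beta$, and hence $\mu\le4\beta$.
As $(1-k^{-m})^n\ge\exp(-2nk^{-m})$, we obtain
\[
n\ge\frac{k^m}2\log\frac{k^m}{4\beta}\ge cK\log\frac K\beta\,.
\]

\emph{Part 2.}
We use $M''_g$, where $g$ is periodic or twisted with probability $\frac12$ each.
Let $O\subset\R^m$ be the union of the cubes, of all colors, that contain a lift of a base point.
Condition on base points for which all components of $O$ are bounded.
A bounded component is disjoint from its non-trivial translates under $k\ell\Z^m$, since otherwise it would equal one of them.
Choose one component from each orbit, and let $\tilde x_i$ be the unique lift of $x_i$ in a chosen component.
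The sample can be written as $(\Phi(x_i),2\tau\sigma_iF_g(\tilde x_i))$, $i=1,\dots,n$, with independent fair signs $\sigma_i$.
It depends on $g$ only through the signs of cubes contained in the chosen components.
These cubes lie in distinct orbits.
The conditional law of the sample is therefore the same for periodic and twisted $g$, and the procedure errs with conditional probability at least $\frac12$.

It remains to bound the probability that $O$ has an unbounded component.
In that case, there are sequences of lifted base points that travel arbitrarily far in steps of sup-norm less than $2\ell$.
Their cells $\lfloor x/\ell\rfloor\in\Z^m$ move in steps of sup-norm at most $2$.
After erasing loops, we find such a path of $J=\lceil k/2\rceil$ distinct occupied cells.
They remain distinct in $\mathbb T$, because $2(J-1)<k$.
Up to the action of $k\Z^m$, there are at most $k^m5^{mJ}\le10^{mJ}$ such paths, where we used $k\le2^J$.
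Any $J$ given distinct cells of $\mathbb T$ are all occupied with probability at most $(nk^{-m})^J$.
So the probability in question is at most $(10^mnk^{-m})^J$.

If $n\le k^m/(4\cdot10^m)$, this is at most $\frac14$.
The procedure then errs with probability at least $\frac38$ on average over $g$, and hence for some $g$.
This contradicts the assumption, so $n>k^m/(4\cdot10^m)\ge cK$.
\end{proof}

\subsection{Non-equivalence with balls and with dense samples}\label{ssec:balls}

Balls cannot achieve the bound of Theorem~\ref{thm:main}, even if their centers and radii are chosen with full knowledge of the manifold.

\begin{proposition}\label{prop:balls}
For $d\ge m+1$, $0<\tau\le R$ and $V\ge CR^m$, there is $M\in\cM$ such that every union of Euclidean balls that reconstructs $M$ has at least $cV/\tau^m$ members.
\end{proposition}

\begin{proof}
Take three concentric $m$-spheres of radii $R$, $R+2\tau$ and $R+4\tau$ in $\R^{m+1}\subset\R^d$.
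Let $M$ consist of as many distant translates of this triple in $\R^{m+1}$ as the volume bound allows.
The middle spheres have total volume at least $cV$.
In a union that reconstructs $M$, no ball meets two components of $M$.
So, if a ball meets a middle sphere, its intersection with $\R^{m+1}$ is a ball inside a shell of width $4\tau$.
It has radius at most $2\tau$, and covers a part of the middle sphere of volume at most $C\tau^m$.
\end{proof}

The guarantees of \cite{NSW,Attali,KL} hold for every sufficiently dense sample.
At our scale, and without information on the tangent spaces, no such statement is possible.

\begin{proposition}\label{prop:dense}
For $0<\tau\le R$, there are two smooth closed $m$-manifolds in $\R^{2m+2}$, with curvature radius at least $R$, reach at least $\tau$ and different numbers of components, and a common finite subset that is geodesically $7\tau$-dense in both.
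\end{proposition}

\begin{proof}
Consider the product of $m+1$ circles of radius $R$, with angles $\theta_0,\dots,\theta_m$, and let $k=\lfloor R/\tau\rfloor$.
Put $M_0=\{\theta_0\in\frac{2\pi}k\Z\}$ and $M_1=\{\theta_1\in\frac{2\pi}{k+1}\Z\}$.
They have $k$ and $k+1$ components, each of reach $R$.
Distinct components of the same manifold are at distance at least $2R\sin\frac\pi{k+1}\ge\frac{4R}{k+1}\ge2\tau$.
Every point of either manifold is within geodesic distance $\pi R/k\le2\pi\tau$ of $M_0\cap M_1$.
A sufficiently fine finite subset of this intersection has the required property.
\end{proof}

\section{Conclusion and future directions}

We have answered \textbf{Q} up to constant factors, for $d\ge3m+1$ and $V/R^m$ above a constant.
On the order of $K\log(K/\beta)$ nearly uniform points are necessary and sufficient, and the reconstruction can be a union of ellipsoids centered at the points.
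The relevant sampling scale is thus $\sqrt{\tau R}$ rather than $\tau$.
Non-homogeneous ellipsoids reach this scale and balls do not, which justifies the cost of computing minimal intersection radii.

Several questions remain open.
If only the Betti numbers or the abstract homotopy type are wanted, our bounds differ by a factor $\log K$, and the percolation argument suggests that this factor can be reduced when $m\ge2$ and $\tau\ll R$.
Our constants are far from optimized and we have not implemented Definition~\ref{def:rule}, so a faster selection of the planes and an experimental comparison with local principal components would be useful.
Finally, our reference ellipsoids are round in the tangent directions.
Adapting them to the individual principal curvatures could reduce the sample size further for manifolds that bend in only a few directions.

\appendix
\section{Notation}\label{app:notation}

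\begin{center}
\begin{tabular}{@{}lp{0.72\textwidth}@{}}
\toprule
Symbol & Meaning\\
\midrule
$m,\ d,\ n$ & Dimension of $M$, ambient dimension, number of points.\\
$V,\ R,\ \tau$ & Bounds on the volume, the curvature radius and the reach.\\
$K$ & The ratio $V/(\tau R)^{m/2}$.\\
$\Lambda,\ \beta$ & Non-uniformity of the density, probability of failure.\\
$X_i,\ \tc_i,\ A_i$ & Point of $M$, observed center, orientation matrix.\\
$U_r,\ \Cech_r$ & Union and \v Cech complex of the ellipsoids at radius $r$.\\
$w,\ h,\ |\cdot|_T$ & Width, thickness and norm of the reference ellipsoid along $T$.\\
$L,\ \delta$ & Distortion from the reference ellipsoid, and $(2-L)/300$.\\
$S(p,T;u,s)$ & Slab at $p$ along $T$, of radius $u$ and half-thickness $s$.\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
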